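# Sharp Analysis of a Privacy-preserving PCA Algorithm using Principal Angles

Claude

*Autonomous unpublished manuscript*

***Abstract*—The private PCA algorithm of [1] releases a subspace drawn from a matrix Bingham distribution. Wei et al. [2] gave an asymptotic formula for its sample complexity, assuming that the eigenvalues of the data covariance coalesce. We remove all assumptions on the spectrum. For k components in dimension d, the utility is Gaussian up to a total variation error that tends to zero with min(k, d−k), uniformly over the data, the sample size and the privacy level. This yields matching necessary and sufficient sample sizes, precise enough to resolve the dependence on the failure probability. The proof studies the principal angles between two independent outputs.**

## I. Introduction

Principal Component Analysis (PCA) is often applied to records of individuals, and the subspace it returns can reveal information about them. Differential privacy [3] limits this risk by randomizing the output. A basic question is how many records are needed before the randomized subspace becomes useful.

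Chaudhuri, Sarwate and Sinha [1] applied the exponential mechanism [4] to PCA and bounded its sample complexity for one component. Wei, Sarwate, Corander, Hero and Tarokh [2] considered a growing number k of components. They stated a Gaussian approximation to the utility and inverted it to obtain a sample size. Their result assumes coalescing eigenvalues and has no error bound. Utility bounds for related rank-k mechanisms, without sharp constants, appear in [5], [6]. More recently, Yun and Dudeja [7] found the limiting overlap with the true subspace for fixed k, assuming a limiting spectrum and an eigengap.

The normalization constant of the output distribution is a spherical integral. The leading order of its logarithm is known for fixed [8], sublinear [9] and proportional [10] rank, and [11] gives a numerical method for the last case. Finer expansions, for small parameters, are given in [12] and, over the unitary group, in [13]. Leading-order results do not determine the failure probability near the threshold. Even a bounded error in the logarithm is as large as the cumulant generating function of the standardized utility.

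In this paper, we prove a central limit theorem for the utility whose only hypothesis is min(k, d−k) → ∞. It needs no eigengap, no limiting spectrum and no bound on the Bingham parameter, and it holds at phase transitions. The resulting sample complexity is Theorem 1. To our knowledge, no such uniform result was known.

Two independent outputs decompose into k planes, and their utilities differ by a sum of conditionally independent symmetric terms. A Lindeberg condition for this sum leads to a differential inequality that forces the skewness to be small. Duplicating a Gibbs measure to expose a symmetry is a classical device for correlation inequalities [14]. Controlling normality by the fourth cumulant is an idea from [15], [16].

## II. Privacy-preserving PCA

Let $A=XX^\top/n$ be the covariance of $n$ records in the unit ball of $\mathbb R^d$. Its eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ are assumed not all equal, since otherwise every subspace is optimal. Put $l=d-k$ and $m=\min(k,l)$.

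The utility of a $d\times k$ matrix $U$ with orthonormal columns is $Y=\operatorname{tr}(U^\top AU)$. For $\beta\in\mathbb R$, let $\mathbb P_\beta$ have density

$$e^{\beta Y-F(\beta)},\qquad F(\beta)=\log{}_1F_1(k/2,d/2,\beta A),\tag{1}$$

with respect to the uniform distribution. The algorithm samples from $\mathbb P_\beta$ with $\beta=n\epsilon/2$ and is $\epsilon$-differentially private [1]. The mean and variance of $Y$ are

$$u(\beta)=F'(\beta),\qquad v(\beta)=F''(\beta).\tag{2}$$

Let $\phi_{\rm L}$ and $\phi_{\rm U}$ be the sums of the $k$ smallest and the $k$ largest eigenvalues. For $0<\tau<1$, set $\phi_\tau=\phi_{\rm L}+\tau(\phi_{\rm U}-\phi_{\rm L})$ and $\mathcal S_\tau=\{Y<\phi_\tau\}$. Following [2], the algorithm is *$(\tau,\eta)$-close* if $\mathbb P_\beta(\mathcal S_\tau)\le\eta$. Since $u$ increases from $\phi_{\rm L}$ to $\phi_{\rm U}$, there is a unique $\beta_\tau$ with $u(\beta_\tau)=\phi_\tau$.

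With $\Phi$ the standard normal distribution function, Corollary 1 of [2] is the condition

$$n\ge\frac2\epsilon\left(\frac{\phi_\tau-u(0)}{v(0)}+\frac{\Phi^{-1}(1-\eta)}{\sqrt{v(0)}}\right).\tag{3}$$

Below, $C$ denotes an absolute constant that may change from line to line. The symbols $\lesssim,\gtrsim,\asymp$ also hide only absolute constants.

## III. Performance Analysis via Principal Angles

We first represent two independent outputs exactly. We then prove the Gaussian approximation and invert it.

The arguments apply to any non-scalar symmetric $A$. Passing to orthogonal complements and to $-A$, we may assume $k\le l$ in the proofs of this section.

### A. An Exact Representation

Fix $\beta\ne0$. Put $B=\beta A$ and $T=\beta Y$, and let $\tilde T$ be an independent copy of $T$. For a two-dimensional subspace $\Pi$, let $\rho(\Pi)\ge0$ be the difference between the two eigenvalues of the compression of $B$ to $\Pi$.

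Given mutually orthogonal planes $\Pi_1,\dots,\Pi_k$ and numbers $c_i\in(0,1)$, write

$$s_i=\sqrt{1-c_i^2},\qquad \rho_i=\rho(\Pi_i),\qquad x_i=c_i\rho_i,$$

and let $b_i$ be the trace of the compression to $\Pi_i$. Let $I_0$ be the modified Bessel function.

**Proposition 1.** *Let $(\Pi_i,c_i)_{i\le k}$ have density*

$$p\propto\prod_{i<j}|c_i^2-c_j^2|\prod_i s_i^{\,l-k-1}e^{b_i}I_0(x_i)\tag{4}$$

*with respect to the invariant measure on the planes and Lebesgue measure on the $c_i$. Given these variables, let the angles $\varphi_i$ be independent, with densities proportional to $e^{x_i\cos\varphi}$ on the circle. Then $(T,\tilde T)$ can be realized as*

$$T+\tilde T=\sum_i(b_i+x_i\cos\varphi_i),\qquad T-\tilde T=\sum_iw_i,\qquad w_i=s_i\rho_i\sin\varphi_i.\tag{5}$$

*Proof.* Take two independent uniform $k$-subspaces. The cosines $c_i=\cos\theta_i$ of their principal angles, in random order, have density proportional to $\prod_{i<j}|c_i^2-c_j^2|\prod_i s_i^{l-k-1}$ [17]. By invariance, the two subspaces can be generated as the spans of

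$$\cos(\theta_i/2)e_{2i-1}\pm\sin(\theta_i/2)e_{2i},\qquad i\le k,$$

where $(e_j)$ is an independent uniform orthonormal frame.

Let $\Pi_i=\operatorname{span}(e_{2i-1},e_{2i})$. In this basis the compression of $B$ has diagonal difference $\rho_i\cos\varphi_i$ and off-diagonal entry $\frac12\rho_i\sin\varphi_i$. Given the planes, the $\varphi_i$ are independent and uniform. This gives (5), and weighting by $e^{T+\tilde T}$ gives the stated law. ∎

Let $\mathcal F$ be the σ-field generated by the planes and cosines, and put

$$q_i=\mathbb E[w_i^2\mid\mathcal F],\qquad Q=\sum_iq_i,\qquad h_i=\min(1,x_i^2).$$

Let $g(y)=\log I_0(\sqrt y)=\sum_{j\ge1}\log(1+y/\zeta_j^2)$, where $\zeta_j\asymp j$ are the positive zeros of $J_0$. Given $\mathcal F$, the pair $(w_i,x_i\cos\varphi_i)$ has cumulant generating function

$$g\big(s_i^2\rho_i^2t_1^2+x_i^2(1+t_2)^2\big)-g(x_i^2).$$

Hence

$$q_i=2s_i^2\rho_i^2g'(x_i^2)\asymp\frac{s_i^2\rho_i^2}{1+x_i}.\tag{6}$$

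The quantity $q_i$ is at most $\rho_i^2$, increases with $\rho_i$ and decreases with $c_i$. Since $|g''(y)|\le g'(y)/(1+y)$, we also have, conditionally on $\mathcal F$,

$$|\operatorname{cum}_4(w_i)|\lesssim\frac{q_i^2}{1+x_i},\qquad|\operatorname{Cov}(w_i^2,x_i\cos\varphi_i)|\lesssim q_ih_i,\qquad\operatorname{Var}(x_i\cos\varphi_i)\asymp h_i.\tag{7}$$

For the last relation, the variance is positive and continuous in $x_i>0$, behaves like $x_i^2/2$ at zero, and tends to $1/2$ at infinity.

### B. Approximating the Distribution of the Utility

The first lemma says that a plane with a large variance forces variance in other planes.

**Lemma 1.** *For $i\ne j$,*

$$\mathbb E\big[q_i\min\{\rho_i,1/c_i,1/c_j\}^2\,\mathbf 1\{c_j\le1/2\}\big]\lesssim\mathbb E[q_iq_j].\tag{8}$$

*Proof.* Condition on all cosines, on the other planes, and on the four-dimensional space $\Pi_i\oplus\Pi_j$. Work inside this space and suppose $c_j\le1/2$. Since $b_i+b_j$ is now fixed, $\Pi=\Pi_i$ has density proportional to

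$$\omega(\Pi)=I_0(c_i\rho(\Pi))\,I_0(c_j\rho(\Pi^\perp)).$$

Let $r$ be the difference between the extreme eigenvalues of the compression of $B$ to this space. Subtracting a scalar, we may assume $\|B\|\le r$. Put $\bar c=\max(c_i,c_j)$ and $\theta=(1+\bar cr)^{-1/2}$.

Fix $\Pi$. For $X:\Pi\to\Pi^\perp$ in the ball $\|X\|_{\rm F}\le\theta$, let $\Pi_X$ be the graph of $X$. We bound $\omega$ and the two values of $\rho$ from below on parts of this ball.

First, $\omega(\Pi)$ is the average of $e^{\operatorname{tr}BS}$ over the symmetric $S$ that preserve $\Pi$ and have eigenvalues $\pm c_i$ on $\Pi$ and $\pm c_j$ on $\Pi^\perp$. Passing to $\Pi_X$ conjugates $S$ by the orthogonal polar factor of $I+X-X^\top$. By Taylor's formula, the exponents at $X$ and $-X$ sum to at least $2\operatorname{tr}BS-C\bar cr\theta^2$. Therefore $\omega(\Pi_X)+\omega(\Pi_{-X})\gtrsim\omega(\Pi)$, and $\omega(\Pi_X)\gtrsim\omega(\Pi)$ on at least half of the ball.

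Second, $\rho(\Pi_X)^2$ and $\rho(\Pi_X^\perp)^2$ become polynomials of bounded degree in $X$ after multiplication by $\det(I+X^\top X)^2\asymp1$. By scaling and compactness, such a polynomial is at least an absolute fraction of its maximum on $7/8$ of the ball. The maximum of $\rho(\Pi_X)$ is at least $\rho(\Pi)$.

The maximum of $\rho(\Pi_X^\perp)$ is $\gtrsim r\theta^2$. To see this, take unit vectors $e\in\Pi$, $f\in\Pi^\perp$ and $X=\pm\theta fe^\top$. This turns $f$ in the $(e,f)$-plane and fixes the direction of $\Pi^\perp$ orthogonal to $f$. The diagonal entry $B_{ff}$ changes by

$$\frac{\theta^2(B_{ee}-B_{ff})\mp2\theta B_{ef}}{1+\theta^2},$$

and some choice of $e,f$ has $|B_{ee}-B_{ff}|+|B_{ef}|\gtrsim r$. Since $\rho$ dominates the difference of the diagonal entries, the claim follows.

All three lower bounds hold together on a quarter of the ball. Using (6) and $c_jr\theta^2\le1$, we get

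$$(r\theta^2)^2\,(\omega q_i)(\Pi)\lesssim\text{average over }X\text{ of }(\omega q_iq_j)(\Pi_X).$$

On the ball, Lebesgue measure is comparable to the invariant measure. Whether one plane lies in the ball around another depends only on their principal angles, so this relation is symmetric. Integrating over $\Pi$ and using $r\theta^2\ge\frac12\min(\rho_i,1/\bar c)$ proves (8). ∎

The next lemma is the Lindeberg condition. It does not bound the planes for which both $x_i$ and $q_i$ are large. One such plane may dominate $Q$, but its $w_i$ is then nearly Gaussian by itself.

**Lemma 2.** *There are absolute constants $a_0>0$ and $k_0$ such that, for $k\ge k_0$ and $L=a_0\log k$,*

$$\mathbb E\sum_iq_i^2\,\mathbf 1\{\min(x_i,q_i)\le L\}\lesssim\frac{\mathbb EQ^2}{L}.\tag{9}$$

*Proof.* Fix $i$, write $\rho=\rho_i$, and suppose $\min(x_i,q_i)\le L$. Call an index $j\ne i$ with $c_j\le1/2$ *near* if $q_i\le L$ or $c_j\rho\le6L$, and *far* otherwise. Far indices exist only when $q_i>L$, and in that case $x_i\le L$.

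Every near $j$ satisfies $q_i\le36L^2\min\{\rho,1/c_i,1/c_j\}^2$. By Lemma 1, the terms of (9) having more than $L^3$ near indices contribute $\lesssim\mathbb EQ^2/L$ in total. So do the terms with $Q>Lq_i$.

It remains to treat the event $\mathcal B$ on which $\min(x_i,q_i)\le L$, there are at most $L^3$ near indices, and $Q\le Lq_i$. With $f=q_i^2p$, it suffices to show

$$\int_{\mathcal B}f\lesssim L^3e^{-L}\int f.$$

We split $\mathcal B$ into three cases. In each case a change of the cosines greatly increases $f$, while the planes stay fixed.

*Case 1: some far $j$ has $\rho_j\le\rho/2$.* Take the first such $j$ and exchange $c_i$ with $c_j$. Let $z=c_j\rho>6L$, computed before the exchange. By (4) and (6), $f$ is multiplied by at least

$$C^{-1}z^{-2}I_0(z)e^{-L-z/2}\ge e^L.\tag{10}$$

After the exchange, $j$ is one of at most $L^3+1$ indices other than $i$ whose cosine is at most $\min(1/2,6L/\rho)$. The map is thus piecewise measure preserving and at most $(L^3+1)$-to-one, which settles this case.

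Outside Case 1, (6) gives $q_j\gtrsim\rho/c_j$ for every far $j$. As $Q\le L\rho^2$, it follows that

$$\sum_{j\text{ far}}\frac1{c_j}\lesssim L\rho.\tag{11}$$

*Case 2: Case 1 fails, $q_i>L$ and $\rho^2>lk^{1/4}$.* Here $c_i\le L/\rho$. Fix all other variables and move $c_i$ to a point $y$ of

$$\mathcal I=[12L/\rho,\;k^{1/8}/\rho]\subset(0,l^{-1/2}).$$

Let $\Lambda(y)=\sum_{j\text{ far}}\log^-|1-y^2/c_j^2|$, where $\log^-$ is the negative part of the logarithm. By scaling and (11),

$$\int_0^\infty\frac{\Lambda(y)}{y\rho}\,\frac{dy}y\lesssim\frac1\rho\sum_{j\text{ far}}\frac1{c_j}\lesssim a_0\log k.$$

The interval $\mathcal I$ has $dy/y$-measure at least $\frac1{10}\log k$. Choose $a_0$ small. By Markov's inequality, the set of $y\in\mathcal I$ with $\Lambda(y)\le y\rho/2$ then has $dy/y$-measure at least one. In particular it has length at least $L/\rho$.

For such $y$, put $z=y\rho\ge12L$ and compare the factors of (4).

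- The Vandermonde factors with near indices do not decrease.
- Those with far indices lose at most $e^{-z/2}$ in total.
- Since $y^2\le1/l$ and $k\le l$, those with $c_j>1/2$, together with $s_i^{l-k-1}$, lose at most a constant.

So $f$ is again multiplied by at least (10). The old values of $c_i$ fill a set of length at most $L/\rho$, so this case contributes at most $e^{-L}\int f$.

*Case 3: the rest of $\mathcal B$.* Now $q_i\le L$ or $\rho^2\le lk^{1/4}$. Put $\delta=1/(l\sqrt k)$ and $y_j=c_j^2$. Then $\delta Q\le Lk^{-1/4}\le1$. If far indices exist, (11) gives $\delta\sum_{\rm far}1/y_j\lesssim\delta\rho^2\le1$. Consequently

$$H:=\sum_{j=1}^k\min(1,\delta/y_j)\le2L^3.$$

Apply to every $y_j$ the increasing bijection of $[0,1]$ given by

$$\psi(y)=(1+\delta)y-\min(\delta,y/2).$$

It satisfies $y/2\le\psi(y)\le y$ and $y-\psi(y)\le\delta(1-y)$. For fixed planes, the density in the variables $y_j$ is proportional to

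$$\prod_{j<j'}|y_j-y_{j'}|\prod_jy_j^{-1/2}(1-y_j)^{(l-k-1)/2}e^{g(y_j\rho_j^2)}.$$

Call $j$ *small* if $y_j<2\delta$. There are at most $2H$ small indices, so the others number $k'\ge k/2$. The factors change as follows.

- For indices that are not small, the mutual differences, the quantities $1-y_j$ and the Jacobians each gain $1+\delta$. The total gain is $(1+\delta)^{k'(k'+l-k)/2}\ge e^{\sqrt k/16}$.
- A difference involving a small index is multiplied by at least $1-\min(1/2,\delta/y)$, where $y$ is the larger of the two values. The product of these factors is at least $e^{-4H^2}$.
- For a small index, the Jacobian and the power of $1-y_j$ together lose at most a factor of 4.
- The Bessel factors lose at most $e^{-\delta Q}$, because $g'(y/2)\le2g'(y)$.
- Neither $q_i$ nor any $y_j^{-1/2}$ decreases.

The overall gain is at least $\exp(\sqrt k/16-CL^6)\ge e^L$. The map is injective, so this case also contributes at most $e^{-L}\int f$. ∎

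We now turn this bound into a constraint on $F$. Define

$$\gamma_3=F'''/v^{3/2},\qquad\gamma_4=F''''/v^2,\qquad V=\operatorname{Var}T,\qquad\nu=\operatorname{Var}Q/V^2.$$

By (5), $\mathbb EQ=2V$, so $\mathbb EQ^2=(4+\nu)V^2$. We also use the parameter $\xi=\int_0^\beta\sqrt v$, in which

$$\frac{du}{d\xi}=\sqrt v,\qquad\frac{d\log v}{d\xi}=\gamma_3,\qquad\frac{d\gamma_3}{d\xi}=\gamma_4-\frac32\gamma_3^2.\tag{12}$$

The $\beta$-derivative of the density (1) has $L^1$ norm at most $\sqrt v$. Hence $\mathbb P_\beta$ is 1-Lipschitz in total variation as a function of $\xi$.

**Lemma 3.** *For $k\ge k_0$ and every real $\beta$,*

$$|\gamma_3(\beta)|\le\kappa:=C(\log k)^{-1/2}.\tag{13}$$

*Moreover, $\nu\le\gamma_4+C/L$ for $\beta\ne0$.*

*Proof.* Lemma 2 implies

$$\mathbb E\sum_i\frac{q_i^2}{1+x_i}\lesssim\frac{\mathbb EQ^2}L,\qquad\mathbb E\sum_iq_ih_i\lesssim\Big(\frac{V\,\mathbb EQ^2}L\Big)^{1/2}.\tag{14}$$

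The first bound is immediate. For the second, apply Cauchy–Schwarz to the indices counted in (9), using $\mathbb E\sum h_i\lesssim\operatorname{Var}(T+\tilde T)=2V$ from (7). The remaining indices have $q_i>L$. They contribute at most $\mathbb EQ^{3/2}/\sqrt L$, and $\mathbb EQ^{3/2}\le(2V\,\mathbb EQ^2)^{1/2}$.

Given $\mathcal F$, the $\varphi_i$ are independent and symmetric. Therefore

$$2\operatorname{cum}_4(T)=\operatorname{cum}_4(T-\tilde T)=3\operatorname{Var}Q+\mathbb E\sum_i\operatorname{cum}_4(w_i\mid\mathcal F)$$

and

$$\begin{aligned}2\operatorname{cum}_3(T)&=\operatorname{Cov}\big((T-\tilde T)^2,T+\tilde T\big)\\&=\operatorname{Cov}(Q,T+\tilde T)+\mathbb E\sum_i\operatorname{Cov}(w_i^2,x_i\cos\varphi_i\mid\mathcal F).\end{aligned}$$

By (7) and (14),

$$2\gamma_4\ge3\nu-C\frac{4+\nu}L,\qquad2|\gamma_3|\le\sqrt{2\nu}+C\sqrt{\frac{4+\nu}L}.$$

After enlarging $k_0$, these give $\gamma_4\ge1.4\nu-C/L$ and $\gamma_3^2\le0.7\nu+C/L$. The first inequality proves the claim about $\nu$. Together with (12), the two give

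$$\frac{d\gamma_3}{d\xi}\ge\frac12\gamma_3^2-\frac CL,\tag{15}$$

which extends to $\beta=0$ by continuity.

The parameter $\xi$ ranges over the whole real line. Otherwise $\mathbb P_\beta$ would converge in total variation as $\beta\to\infty$ or as $\beta\to-\infty$. The limit would be absolutely continuous and yet supported on the null set where $Y$ is extremal.

Suppose $\gamma_3^2>2C/L$ at some point. Then (15) makes $\gamma_3$ blow up at a finite value of $\xi$, forwards if it is positive and backwards if it is negative. This is impossible, and (13) follows. ∎

**Proposition 2.** *For all $d,k$ with $m\ge2$, every non-scalar $A$ and every real $\beta$,*

$$d_{\rm TV}\big(\text{law of }Y\text{ under }\mathbb P_\beta,\ N(u(\beta),v(\beta))\big)\le C(\log m)^{-1/6}.\tag{16}$$

*Proof.* We may assume that $k=m$ is large. Consider a $\xi$-interval of length $\kappa^{1/3}$ that starts at the given parameter and leads away from zero. By (12), (13) and the mean value theorem, it contains a nonzero parameter with $|\gamma_4|\lesssim\kappa^{2/3}$. Lemma 3 gives $\nu\lesssim\kappa^{2/3}$ there. Both laws in (16) move by $O(\kappa^{1/3})$ in total variation along the interval, the Gaussian one by (12). It suffices to prove (16) at this new parameter.

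Put $\chi_i=(1-e^{-x_i\cos\varphi_i}\mathbf 1\{x_i\le1\})/x_i$, and set

$$\Gamma_i=\tfrac12s_i\rho_i\chi_i\,(s_i\rho_i\cos\varphi_i-x_i\sin\varphi_i),\qquad\Gamma=\sum_i\Gamma_i.$$

The $\varphi_i$-derivative of $\chi_ie^{x_i\cos\varphi_i}$ is $-\sin\varphi_i\,e^{x_i\cos\varphi_i}$. Integrating by parts on each circle gives, for every $C^1$ function $f$,

$$\mathbb E[(T-\mathbb ET)f(T)]=\mathbb E[(T-\tilde T)f(T)]=\mathbb E[\Gamma f'(T)].$$

The same computation with $f(T)=T$ gives $\mathbb E[\Gamma_i\mid\mathcal F]=q_i/2$.

If $x_i\le1$, then $|\chi_i|\le2$. If $x_i>1$, then $2\Gamma_i=(s_i\rho_i/x_i)^2x_i\cos\varphi_i-w_i$. In both cases (6) and (7) yield

$$\operatorname{Var}(\Gamma_i\mid\mathcal F)\lesssim\frac{q_i^2}{1+x_i}+q_ih_i.$$

By (7) and Jensen's inequality, $\mathbb E(\sum h_i)^2$ is at most a constant times the fourth central moment of $T+\tilde T$. That moment is $(12+2\gamma_4)V^2\lesssim V^2$. Splitting the indices as in (14), we obtain

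$$\mathbb E\sum_iq_ih_i\lesssim V(\mathbb EQ^2/L)^{1/2}+\mathbb EQ^2/L\lesssim\kappa V^2.$$

Hence $\mathbb E\Gamma=V$ and $\operatorname{Var}\Gamma\lesssim(\nu+\kappa)V^2\lesssim\kappa^{2/3}V^2$.

Stein's bound [16, Sec. 3.3] states that $d_{\rm TV}(Z,N(0,1))\le\sup|\mathbb E[f'(Z)-Zf(Z)]|$, where $f$ ranges over bounded $C^1$ functions with $|f'|\le2$. For the standardized $T$, it gives the bound $2\mathbb E|\Gamma/V-1|\lesssim\kappa^{1/3}$. ∎

### C. Sample Complexity of Private PCA

We can now state the main result.

**Theorem 1.** *There is an absolute constant $C$ such that the following holds with $\Delta=C(\log m)^{-1/6}$. For all $d,k$ with $m\ge2$, every non-scalar $A$ and every $\tau\in(0,1)$,*

$$\sup_{z\in\mathbb R}\Big|\mathbb P_{\beta_\tau+z/\sqrt{v(\beta_\tau)}}(\mathcal S_\tau)-\Phi(-z)\Big|\le\Delta.\tag{17}$$

*Consequently, let $\epsilon>0$ and $\Delta<\eta<1-\Delta$, and define*

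$$n_\tau(\eta)=\frac2\epsilon\left(\beta_\tau+\frac{\Phi^{-1}(1-\eta)}{\sqrt{v(\beta_\tau)}}\right).\tag{18}$$

*The algorithm is $(\tau,\eta)$-close if $n\ge n_\tau(\eta-\Delta)$. It is not $(\tau,\eta)$-close if $n<n_\tau(\eta+\Delta)$.*

*Proof.* We may assume that $m$ is large. Lemma 3 gives $|(v^{-1/2})'|\le\kappa/2$.

Let $|z|\le1/\kappa$ and $\beta=\beta_\tau+z/\sqrt{v(\beta_\tau)}$. Between $\beta_\tau$ and $\beta$, the relative change of $v^{-1/2}$ is at most $\kappa|z|/2\le1/2$. Thus $z'=(u(\beta)-\phi_\tau)/\sqrt{v(\beta)}$ has the sign of $z$ and satisfies $|z'|\asymp|z|$ and $|z'-z|\lesssim\kappa z^2$. It follows that $|\Phi(-z')-\Phi(-z)|\lesssim\kappa$, and Proposition 2 gives (17) in this range.

The probability $\mathbb P_\beta(\mathcal S_\tau)$ is nonincreasing in $\beta$, since its derivative is $\operatorname{Cov}(\mathbf 1\{Y<\phi_\tau\},Y)\le0$. This extends (17) to $|z|>1/\kappa$. The last two assertions follow by setting $\beta=n\epsilon/2$. ∎

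Formula (3) is what (18) becomes when $u$ is replaced by its tangent at zero. Theorem 1 makes no such replacement, and its error bound does not depend on $A$, $\tau$ or $\epsilon$.

The hypothesis $m\to\infty$ cannot be dropped. Fix $k$, let $A$ be a rank-one projection, and take $\tau=k/d$, so that $\beta_\tau=0$. As $d\to\infty$, the probability in (17) at $z=0$ tends to $\mathbb P(\chi_k^2<k)>1/2$.

## IV. Explicit Formulas and Discussions

Formula (18) involves two derivatives of the hypergeometric function. We now approximate them by elementary expressions, which are most informative when $k$ is proportional to $d$. For $\beta>0$, put

$$\Psi(y)=\min_\mu\Big\{k\mu+\frac12\sum_i\Big(\lambda_i-\mu+\sqrt{(\lambda_i-\mu)^2+y}\Big)\Big\},$$

$$\bar u(\beta)=\max_{y\ge0}\Big\{\Psi(y)-\frac{\beta y}2\Big\}-\frac{kl}{2\beta},\tag{19}$$

and let $y_\beta$ be the maximizer. Up to sign and normalization, this is the mean-field energy of the pairing model of superconductivity [18], [19].

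**Proposition 3.** *Let $m\ge2$ and $K=d+\beta(\lambda_1-\lambda_d)$. Then*

$$\beta|u(\beta)-\bar u(\beta)|\le CK,\qquad\big|2\beta^2v(\beta)-(kl-\beta^2y_\beta)\big|\le CK^2(\log m)^{-1/4}.\tag{20}$$

*Proof.* We first record some properties of (19). For $y>0$ and the minimizing $\mu$, put $e_i=\sqrt{(\lambda_i-\mu)^2+y}$. Then

$$\Psi'=\tfrac14\sum e_i^{-1},\qquad\Psi''\le-\tfrac18\sum e_i^{-3}\le-8\Psi'^3/d^2.$$

The numbers $\pi_i=\frac12(1+(\lambda_i-\mu)/e_i)$ sum to $k$, so $2\sqrt y\,\Psi'=\sum\sqrt{\pi_i(1-\pi_i)}\le\sqrt{kl}$. Also $\Psi'(y_\beta)=\beta/2$ whenever $y_\beta>0$. Hence $y_\beta$ is unique and locally Lipschitz, and

$$\beta^2y_\beta\le kl,\qquad2\beta^2\bar u'=kl-\beta^2y_\beta,\qquad|\bar u''|\le d^2/\beta^3\quad\text{a.e.}\tag{21}$$

Take $B=\beta A$ diagonal. Define

$$E=((B-\mu)^2+t)^{1/2},\qquad G_\pm=E\pm(B-\mu),\qquad\mathcal J(\mu,t)=k\mu+\tfrac12(\operatorname{tr}G_+-t-kl).$$

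Then $G_+G_-=t$ and $\beta\bar u=\max_t\min_\mu\mathcal J$.

On the Grassmannian, write tangent vectors as $U_\perp X$ with norm $\|X\|_{\rm F}$, where $(U,U_\perp)$ is orthogonal. In these coordinates $\nabla T=2U_\perp^\top BU$. For every smooth vector field $Z$, the function $\mathcal DZ=\operatorname{div}Z+\langle\nabla T,Z\rangle$ has mean zero under $\mathbb P_\beta$.

*Upper bound on $u$.* For a $k$-set $S$ of rows, let $D_S$ be the square of the corresponding minor of $U$. Write $S\sim S'$ if the two sets differ by one exchange. The Laplacian is the sum of the squares of the generators of coordinate rotations, and the gradient flow of $T$ is induced by $e^{2sB}$. Therefore

$$\mathcal D\nabla D_S=2\sum_{S'\sim S}(D_{S'}-D_S)+4\Big(\beta\sum_{i\in S}\lambda_i-T\Big)D_S.$$

Consider the matrix indexed by $k$-sets, with diagonal entries $\beta\sum_{i\in S}\lambda_i-kl/2$ and entries $1/2$ at adjacent pairs. Let $\mathcal E$ be its largest eigenvalue and $\psi>0$ its unit eigenvector. The positive function $f=\sum\psi_SD_S$ satisfies $\mathcal D\nabla f=4(\mathcal E-T)f$. Hence $\mathcal D\nabla\log f\le4(\mathcal E-T)$, and $\mathbb ET\le\mathcal E$.

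To bound $\mathcal E$, put

$$p_i=\sum_{S\ni i}\psi_S^2,\qquad W_i=\sum_{S\sim S',\ i\in S\setminus S'}\psi_S\psi_{S'},\qquad W=\sum_iW_i.$$

Thus $W$ is the sum of $\psi_S\psi_{S'}$ over ordered adjacent pairs. Let $W_i^0$ and $W_i^1$ be the parts of this sum in which neither set, or both sets, contain $i$. Applying Cauchy–Schwarz in $S$, and separately in $S'$, gives

$$W_i^2\le p_i\big(W_i^0+k(1-p_i)\big),\qquad W_i^2\le(1-p_i)\big(W_i^1+lp_i\big).$$

So $W_i^2\le p_i(1-p_i)(W+d)$. With $\sqrt t=\sum\sqrt{p_i(1-p_i)}$, we get $W^2\le t(W+d)$, and thus $W\le t+d$. Summing the inequalities $(\beta\lambda_i-\mu)p_i+\sqrt{tp_i(1-p_i)}\le\frac12(G_+)_{ii}$ now gives, for every $\mu$,

$$\mathcal E=\beta\sum_i\lambda_ip_i+\tfrac12(W-kl)\le\mathcal J(\mu,t)+d/2.$$

Hence $\beta u\le\beta\bar u+d/2$.

*Lower bound on $u$.* Take $t=\beta^2y_\beta+K$ and define

$$M_+=(U^\top G_+U)^{-1},\qquad M_-=(U_\perp^\top G_-U_\perp)^{-1},\qquad\alpha_\pm=\operatorname{tr}M_\pm,$$

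$$Z=U_\perp^\top G_+UM_+=-M_-U_\perp^\top G_-U.$$

The Schur complement of $U^\top G_+U$ in $G_+$ is $tM_-$. So the derivative of $Z$ in direction $X$ is $tM_-XM_+-X-ZX^\top Z$, and

$$\operatorname{div}Z=t\alpha_+\alpha_--kl-\|Z\|_{\rm F}^2.$$

The identity $2(B-\mu)G_+=G_+^2-t$ gives $\langle\nabla T,Z\rangle=2k\mu+\operatorname{tr}G_+-t\alpha_+-t\alpha_--2T$. For fixed $\mu$, therefore,

$$\mathcal DZ=t(\alpha_+-1)(\alpha_--1)-\|Z\|_{\rm F}^2+2\mathcal J(\mu,t)-2T.\tag{22}$$

Put $R_+=(G_+E^{-1})^{1/2}UM_+$ and $R_-=(G_-E^{-1})^{1/2}U_\perp M_-$. Differentiation gives

$$\partial_\mu\alpha_\pm=\pm\|R_\pm\|_{\rm F}^2,\quad\partial_\mu Z=-\sqrt t\,R_-^\top R_+,\quad\nabla\alpha_+=-2ZM_+,\quad\nabla\alpha_-=-2M_-Z.$$

If $\mu=\beta\lambda_1+r$ with $r>0$, then $\alpha_+\ge2kr/t$ and $\alpha_-\le l/(2r)$. Symmetric bounds hold below $\beta\lambda_d$. Since $t\le kl+K$, the equation $\alpha_+=\alpha_-$ has a unique smooth solution $\mu(U)$, lying within $K$ of $[\beta\lambda_d,\beta\lambda_1]$. At this solution,

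$$\|G_\pm\|\lesssim K,\qquad\|M_\pm\|\lesssim K/t,\qquad Z^\top Z\preceq\|G_+\|M_+.$$

Substituting $\mu(U)$ into $Z$ adds the term $\langle\partial_\mu Z,\nabla\mu\rangle$ to (22). By implicit differentiation, its absolute value is at most $\sqrt t\,\|ZM_+-M_-Z\|\lesssim K^2/t\le K$. The first two terms of (22) are at least $t(\alpha_+-1)^2-CK\alpha_+\ge-C'K$. Finally, $\mathcal J(\mu,t)\ge\beta\bar u-K/2$, because $G_+$ increases with $t$. Taking expectations gives $\beta u\ge\beta\bar u-CK$.

*The variance.* For bounded $m$ the claim holds because $T$ ranges over an interval of length at most $mK$. Otherwise put $J=(\log m)^{1/4}$. Apply the first bound of (20) at $\beta$ and at $\beta(1+J/K)$. By (21) and the mean value theorem, some intermediate $\beta_1$ satisfies

$$\beta^2v(\beta_1)=\beta^2\bar u'(\beta)+O(K^2/J).$$

In particular $\beta\sqrt{v(\beta_1)}\lesssim K$. Lemma 3 then gives

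$$|v(\beta)^{-1/2}-v(\beta_1)^{-1/2}|\lesssim\frac{\beta}{JK}\lesssim\frac{v(\beta_1)^{-1/2}}J,$$

which proves the second bound. ∎

Suppose now that $\bar\beta>0$ solves $\bar u(\bar\beta)=\phi_\tau$. Suppose also that, as $d\to\infty$, we have $\bar\beta(\lambda_1-\lambda_d)=O(d)$ and $kl-\bar\beta^2y_{\bar\beta}$ is of order $d^2$. For fixed $\eta$, (20) and (21) give

$$n_\tau(\eta)=\frac{2\bar\beta}\epsilon\big(1+O(1/d)\big),\qquad\frac{n_\tau(\eta)}{n_\tau(1/2)}=1+\frac{\sqrt2\,\Phi^{-1}(1-\eta)+o(1)}{\sqrt{kl-\bar\beta^2y_{\bar\beta}}}.\tag{23}$$

As an example, let $d=2k$, with $k$ eigenvalues equal to $1/d$ and the rest zero. Then $y_\beta=(k^2/\beta^2-1/(4d^2))_+$, and

$$n_\tau(\eta)\sim\frac{d^2}\epsilon\times\begin{cases}8\tau-4,&1/2<\tau\le3/4,\\[2pt]\dfrac1{2(1-\tau)},&3/4\le\tau<1.\end{cases}\tag{24}$$

The denominator in the second formula of (23) is $k\min(1,4\tau-2)$. The Gaussian profile (17) holds on both sides of the transition $\tau=3/4$ and at the transition itself.

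This spectrum satisfies $|\lambda_i-\lambda_j|\le1/d$, which [2] gives as an instance of its regime. Yet (3) predicts the coefficient $8\tau-4$ for all $\tau>1/2$. At $\tau=0.99$ it gives $3.92$, whereas the true coefficient is $50$. Coalescing eigenvalues alone therefore do not justify (3), because $\beta$ grows as the eigenvalues approach each other.

## V. Conclusion

We determined the threshold, the width and the Gaussian shape of the transition from failure to success for the private PCA algorithm of [1]. The result holds for every spectrum whenever $\min(k,d-k)\to\infty$.

Two limitations remain. The error rate is logarithmic with unspecified constants, and we do not expect it to be optimal. Also, the elementary formula (23) locates the threshold only to within a bounded number of transition widths, so the exact centering still uses $F'$.

## References

[1] K. Chaudhuri, A. D. Sarwate, and K. Sinha, "A near-optimal algorithm for differentially-private principal components," *J. Mach. Learn. Res.*, vol. 14, 2013.

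[2] L. Wei, A. D. Sarwate, J. Corander, A. Hero, and V. Tarokh, "Analysis of a privacy-preserving PCA algorithm using random matrix theory," in *Proc. IEEE GlobalSIP*, 2016.

[3] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," in *Proc. TCC*, 2006.

[4] F. McSherry and K. Talwar, "Mechanism design via differential privacy," in *Proc. FOCS*, 2007.

[5] M. Kapralov and K. Talwar, "On differentially private low rank approximation," in *Proc. SODA*, 2013.

[6] J. Leake, C. McSwiggen, and N. K. Vishnoi, "Sampling matrices from Harish-Chandra–Itzykson–Zuber densities with applications to quantum inference and differential privacy," in *Proc. STOC*, 2021.

[7] Y. Yun and R. Dudeja, "High-dimensional asymptotics of differentially private PCA," arXiv:2511.07270.

[8] A. Guionnet and J. Husson, "Asymptotics of k dimensional spherical integrals and applications," arXiv:2101.01983.

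[9] J. Husson and J. Ko, "Spherical integrals of sublinear rank," arXiv:2208.03642.

[10] A. Guionnet and O. Zeitouni, "Large deviations asymptotics for spherical integrals," *J. Funct. Anal.*, vol. 188, 2002.

[11] A. Maillard and J.-C. Mourrat, "Efficient computation of the asymptotics of extensive-rank HCIZ integrals," arXiv:2609.07771.

[12] A. Bagyan and D. Richards, "Complete asymptotic expansions for the normalizing constants of high-dimensional matrix Bingham and matrix Langevin distributions," arXiv:2402.08663.

[13] A. Guionnet and J. Novak, "Asymptotics of unitary multimatrix models: The Schwinger–Dyson lattice and topological recursion," *J. Funct. Anal.*, vol. 268, 2015.

[14] J. L. Lebowitz, "GHS and other inequalities," *Comm. Math. Phys.*, vol. 35, 1974.

[15] D. Nualart and G. Peccati, "Central limit theorems for sequences of multiple stochastic integrals," *Ann. Probab.*, vol. 33, 2005.

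[16] I. Nourdin and G. Peccati, *Normal Approximations with Malliavin Calculus*. Cambridge University Press, 2012.

[17] A. T. James, "Normal multivariate analysis and the orthogonal group," *Ann. Math. Statist.*, vol. 25, 1954.

[18] J. Bardeen, L. N. Cooper, and J. R. Schrieffer, "Theory of superconductivity," *Phys. Rev.*, vol. 108, 1957.

[19] R. W. Richardson, "Pairing in the limit of a large number of particles," *J. Math. Phys.*, vol. 18, 1977.
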